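# How Comma Selection Copes with Ridges and Narrow Local Optima in Star-Shaped Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the runtime of the $(\mu/\mu,\lambda)$ ES with isotropic Gaussian mutations in $\mathbb R^n$, including the $(1,\lambda)$ ES, without assuming smoothness.

First we consider plateau-free functions whose sublevel sets, down to a target level, are star-shaped with respect to a ball of radius $r$. Up to explicit error terms, the classical progress formula for SPHERE at distance $r$ is a lower bound for all of them. With a suitable fixed step size, the (1,2) ES therefore minimizes every 1-Lipschitz convex function to accuracy $\varepsilon$, from unit distance, in $O(n/\varepsilon^2)$ expected evaluations. For $\varepsilon\ge n^{-1/2}$ this is optimal among all black-box algorithms up to a logarithmic factor.

Next we allow local optima of any number and depth but small radial width. With a population of order $\sqrt n$, the ES keeps its runtime under uniform perturbations of a Lipschitz convex function. For $\varepsilon=\omega(\sqrt{\log n/n})$, no algorithm with polynomially many evaluations tolerates perturbations larger by more than a factor $O(\log n)$.

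Finally, a path-length rule gives linear convergence on every norm of polynomial distortion. On the maximum norm, from a random start, the (1,2) ES reaches a fixed target in $O(n^2)$ evaluations. A $(1+\lambda)$ ES with isotropic Gaussian mutations needs $e^{\Omega(\sqrt{n/\log n})}$, whatever its step-size rule.

## 1 Introduction

Should an evolution strategy (ES) keep a parent that is better than all its offspring? Jägersküpper and Storch (2006) gave a rigorous argument for discarding it in $\mathbb R^n$: comma selection crosses a cliff in a linear function, and by an outlined extension in SPHERE, where plus selection is trapped. They also recorded two common views. Elitism is expected to win on smooth unimodal functions, and progress-rate theory is confined to scenarios in which progress is stationary. This leaves open on which general classes of functions comma selection is efficient, and whether its advantage requires local optima at all.

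General convergence results for rank-based isotropic ESs assume regular level sets or success probabilities bounded from below (Akimoto et al., 2022; Touré et al., 2023). Glasmachers (2020) discusses how the (1+1) ES can fail without such assumptions. Oyman et al. (1998) observed an advantage of comma selection on ridge functions, using approximations and experiments. Recent bounds for Lipschitz convex functions (arXiv:2612.39859) concern ES variants that use function values rather than ranks. For bit strings, Doerr (2020) and Lengler et al. (2024) give negative and positive results on comma selection.

We show that the progress formula for SPHERE (cf. Beyer, 2001) is the equality case of an isoperimetric inequality, up to lower-order terms. The inequality holds at every search point when the sublevel sets are star-shaped with respect to a ball and there are no plateaus (Section 2). Up to a constant factor it survives narrow local optima (Section 3). Plus selection has no such guarantee, even on the maximum norm (Section 4).

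The rates we obtain for convex functions were known for purpose-built methods. Shamir (2017) needs $O(n/\varepsilon^2)$ function values. Scheinberg and Xiong (2026) need $\tilde O(n/\varepsilon^2)$ comparisons, assuming convex sublevel sets with tangent balls. Risteski and Li (2016) determined the perturbations that value-based methods can tolerate. What is new is that the unmodified comma ES reaches both limits at once, from ranks alone and without convexity or regularity. Two ideas are borrowed. The squared distance is the usual potential for normalized subgradient methods (cf. Hazan et al., 2015), and Lee and Valiant (2016) differentiate Gaussian averages along dilations to optimize star-convex functions.

## 2 The star-shaped scenario

We minimize a Borel function $f:\mathbb R^n\to\mathbb R$. Let $1\le\mu<\lambda$. One step of the $(\mu/\mu,\lambda)$ ES samples $\lambda$ offspring $Y_j=x+\sigma Z_j$ of the search point $x$, with independent standard Gaussian vectors $Z_j$. The next search point $x'$ is the mean of the $\mu$ best offspring, with ties broken at random. For $\mu=1$ this is the $(1,\lambda)$ ES. We write $x_t$ for the search point after $t$ steps.

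The progress coefficient $c$ is the expected mean of the $\mu$ largest among $\lambda$ independent standard normal variables. For the (1,2) ES, $c=1/\sqrt\pi$. Taking the maxima of $\mu$ disjoint pairs shows that $c\ge1/\sqrt\pi$ whenever $\lambda\ge2\mu$. Put
$$\alpha:=\frac\lambda\mu,\qquad \nu:=\frac{(\sqrt n+\sqrt\lambda)^2+1+\lambda\sqrt{2n}}{\mu}.$$
Then $\nu\le5n/\mu$ for $\lambda\le\sqrt n$, and $\nu=(1+o(1))\,n/\mu$ for $\lambda=o(\sqrt n)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I:=\varphi\circ\Phi^{-1}$ on $[0,1]$. The function $I$ is concave, symmetric about $1/2$, zero at both ends, and at most $0.4$. Throughout, $Y=x+\sigma Z$ denotes a single offspring.

Seen from one offspring, comma selection asks whether it falls into a random sublevel set. The distribution of that set's probability does not depend on $f$. The appendix proves this in the following form.

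**Proposition 1.** *There is a random function $h=\mathbb 1_{\{f<\tau\}}+\beta\,\mathbb 1_{\{f=\tau\}}$, independent of $Y$, with $\beta\in[0,1]$ and $\tau$ the $f$-value of another offspring, such that $u:=\mathbb E[h(Y)\mid h]$ satisfies $\alpha\,\mathbb E[I(u)]=c$, and*
$$\mathbb E|x'|^2\le|x|^2+2\alpha\sigma\Big(\mathbb E[h(Y)\langle Z,x\rangle]-\sigma\sqrt{n/2}\Big)+\nu\sigma^2 .$$

Let $B(r)$ be the open ball of radius $r>0$ around the origin. The ES is translation invariant, so the origin is known only to the analysis. A nonempty Borel set $A$ is an *$r$-star* if it contains every segment from a point of $A$ to a point of $B(r)$. Every convex Borel set containing $B(r)$ is an $r$-star.

**Lemma 2.** *Let $A$ be an $r$-star and $F(s):=\mathbb P\{Y\in e^sA\}$. Then $F$ is smooth, and for $s\ge0$*

(a) $\;\sigma F'(s)\ge r\,I(F(s))$,

(b) $\;\mathbb E[\mathbb 1_{e^sA}(Y)\langle Z,x\rangle]\le-\sigma F'(s)+\sigma\sqrt{n/2}$.

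*Proof.* Since $e^sA$ is again an $r$-star, it suffices to treat $s=0$. A change of variables gives
$$F(s)=(2\pi\sigma^2)^{-n/2}\int_A \exp\Big(ns-\frac{|e^sy-x|^2}{2\sigma^2}\Big)\,dy .$$
This is smooth in $s$, and differentiation under the integral yields
$$\sigma F'(0)=-\mathbb E[\mathbb 1_A(Y)\langle Z,x\rangle]+\sigma\,\mathbb E[\mathbb 1_A(Y)(n-|Z|^2)].$$
The variable $n-|Z|^2$ has mean zero and variance $2n$. Hence the last expectation is at most $\frac12\mathbb E\big|n-|Z|^2\big|\le\sqrt{n/2}$, which proves (b).

For $a\in A$, $p\in B(r)$ and $\eta>0$, the point $(a+\eta p)/(1+\eta)$ lies in $A$. So $(1+\eta)A$ contains all points at distance less than $\eta r$ from $A$. The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) states that
$$\mathbb P\{\operatorname{dist}(Y,A)<\eta r\}\ge\Phi\big(\Phi^{-1}(\mathbb P\{Y\in A\})+\eta r/\sigma\big).$$
The right-hand side is thus a lower bound on $F(\ln(1+\eta))$, with equality at $\eta=0$. Comparing derivatives there proves (a). $\square$

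Call a level $t$ *$r$-starred* if $\{f<t\}$ is an $r$-star and $\{f=t\}$ is a null set. Fix a target level $v$, and let $T$ be the first step that samples an offspring with $f\le v$. In this section and the next, the ES selects according to $\max\{f,v\}$. This convention does not change $T$.

**Theorem 3.** *Let all levels $t\ge v$ be $r$-starred. Then for every $x$ and every $\sigma>0$,*
$$\mathbb E|x'|^2\le|x|^2-2c\,\sigma r+\nu\sigma^2+\alpha\sigma r\,p,\tag{1}$$
*where $p$ is the probability that the step samples an offspring with $f\le v$. For the fixed step size $\sigma=cr/\nu$,*
$$\mathbb E[T]\le\frac{\nu\,|x_0|^2}{c^2r^2}+\frac\alpha c .$$

*Proof.* Apply Proposition 1 to $\max\{f,v\}$ and condition on $h$. If $\tau>v$, then $h$ is almost everywhere the indicator of an $r$-star. Lemma 2 gives
$$\mathbb E[h(Y)\langle Z,x\rangle\mid h]-\sigma\sqrt{n/2}\le-r\,I(u).\tag{2}$$
If $\tau=v$, then $h$ is almost everywhere $\beta$ times such an indicator. The left-hand side of (2) is then at most $0\le-rI(u)+0.4r$. Since $\mathbb P\{\tau=v\}\le p$, taking expectations proves (1).

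Now let
$$V_t:=|x_t|^2-\alpha\sigma r\,\mathbb 1_{\{T\le t\}} .$$
While $t<T$, the expected decrease of $V_t$ is at least $2c\sigma r-\nu\sigma^2=c^2r^2/\nu$. As $V_t\ge-\alpha\sigma r$, we get $(c^2r^2/\nu)\,\mathbb E[\min\{T,t\}]\le|x_0|^2+\alpha\sigma r$. Let $t\to\infty$. $\square$

For SPHERE at distance $r$, progress-rate theory gives the asymptotic decrease $2c\sigma r-\sigma^2n/\mu$ of the squared distance (Beyer, 2001). For $\lambda=o(\sqrt n)$, the main terms of (1) have exactly these constants. Ridges, corners and non-convexity cost nothing beyond their effect on $r$. For the (1,2) ES started at distance $R$, the theorem reads
$$\mathbb E[T]\le\pi\,(n+4\sqrt{2n}+3)\,R^2/r^2+4 .$$

The theorem covers every plateau-free quasi-convex function whose target set contains a ball. It also covers every $L$-Lipschitz function $g$ that is *star-convex*, meaning that $\min g=g(0)=0$ and $g(sy)\le s\,g(y)$ for $s\in[0,1]$. Every Lipschitz convex function with a minimizer has this form after a shift. Indeed, for $t\ge\varepsilon>0$, $g(y)<t$ and $|z|<\varepsilon/L$,
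$$g(sy+(1-s)z)\le s\,g(y)+(1-s)L|z|<t .\tag{3}$$
Moreover, $\{g=t\}$ meets each ray from the origin at most once. So all levels $t\ge\varepsilon$ are $(\varepsilon/L)$-starred. For $\varepsilon\le LR$, the (1,2) ES thus samples an $\varepsilon$-optimal point within $O(nL^2R^2/\varepsilon^2)$ expected evaluations.

This is nearly the best possible. Zhang et al. (2026) consider 2-Lipschitz convex functions on the unit ball, with $n$ large and $n^{-1/2}\le\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0>0$. They prove that every randomized algorithm needs $\Omega(n/(\varepsilon^2\log(1/\varepsilon)))$ exact function values to find an $\varepsilon$-optimal point with probability $1/2$. The bound carries over to functions on $\mathbb R^n$ (see the appendix). In this range, the (1,2) ES is therefore worst-case optimal among all black-box algorithms up to a factor $O(\log(1/\varepsilon))$.

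## 3 Extension to narrow local optima

For $\delta\ge0$, call a level $t$ *$(r,\delta)$-starred* if there is an $r$-star $A$ such that, up to null sets,
$$A\subseteq\{f<t\}\subseteq\{f\le t\}\subseteq e^\delta A .$$
Nothing is required inside the shell $e^\delta A\setminus A$. Hence $f$ may have thin plateaus and any number of local optima. Their depth is unrestricted, because the condition concerns only the order of function values. What is restricted is their radial width.

The shell may carry much of the offspring distribution, so it cannot simply be treated as a rare event. However, a heavy shell forces $F'$ in Lemma 2 to be large, and this gain pays for the errors.

**Lemma 4.** *Let $A$ be an $r$-star, let $\mathbb 1_A\le h\le\mathbb 1_{e^\delta A}$ almost everywhere, and put $u:=\mathbb E[h(Y)]$ and $d:=|x|$. If $b>0$ and $2b(r+d)\delta\le\sigma$, then*
$$\mathbb E[h(Y)\langle Z,x\rangle]-\sigma\sqrt{n/2}\le-\tfrac12\,r\,I(u)+(r+2d)\,\varphi(b).$$

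*Proof.* By Lemma 2 we may assume $\delta>0$. Let $q:=F(\delta)-F(0)$ be the probability of the shell, and let $\bar h:=\delta^{-1}\int_0^\delta\mathbb 1_{e^sA}\,ds$. Averaging Lemma 2(b) gives
$$\mathbb E[\bar h(Y)\langle Z,x\rangle]-\sigma\sqrt{n/2}\le-\sigma q/\delta .$$
A standard normal $\zeta$ satisfies $\mathbb E(\zeta-b)^+\le\varphi(b)$. Since $|h-\bar h|$ is almost everywhere at most the indicator of the shell,
$$\mathbb E[(h-\bar h)(Y)\langle Z,x\rangle]\le d\,(bq+2\varphi(b)).$$

Similarly, for $w\in[0,1]$ we have $I(w)=\mathbb E[\zeta\,\mathbb 1_{\{\zeta>\Phi^{-1}(1-w)\}}]\le bw+\varphi(b)$. Concavity and symmetry give $|I(w)-I(w')|\le I(|w-w'|)$. For $s\in[0,\delta]$ we have $|F(s)-u|\le q$, so averaging Lemma 2(a) yields
$$\sigma q/\delta\ge r\,\big(I(u)-bq-\varphi(b)\big).$$
By assumption also $\sigma q/\delta\ge b(r+d)q$. Bound $\sigma q/\delta$ from below by the mean of these two estimates, and add the first two displays. The terms containing $q$ sum to $dbq-b(r+d)q+rbq/2\le0$, where we used the full assumption $\sigma q/(2\delta)\ge b(r+d)q$. The remaining terms are at most the claimed bound. $\square$

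To obtain tail bounds we use a standard estimate, proved in the appendix:
$$\mathbb E\,e^{|W|/K}\le2\ \text{ and }\ \mathbb E W\le-\gamma<0\quad\Longrightarrow\quad\mathbb E\,e^{\theta W}\le e^{-\theta\gamma/2}\ \text{ for }\ \theta:=\frac{\gamma}{6K^2}.\tag{4}$$

**Theorem 5.** *Let $2\le\alpha=O(1)$ and $\lambda\le\sqrt n$. Let all levels $t\ge v$ be $(r,\delta)$-starred, and let $R\ge\max\{r,|x_0|\}$. Put $b:=\sqrt{2\ln(64\alpha R/r)}$, and assume that the fixed step size satisfies*
$$6bR\,\delta\le\sigma\le\frac{\mu r}{20n}.$$
*Then $T\le\lceil32R^2/(\sigma r)\rceil$ with probability $1-e^{-\Omega(r/\sigma)}$. For $\sigma=\mu r/(20n)$, this means $O(nR^2/r^2)$ evaluations with probability $1-e^{-\Omega(n/\mu)}$.*

*Proof.* Consider a step with $t<T$ and $|x_t|\le2R$, and let $W:=V_{t+1}-V_t$. Repeat the proof of (1) with Lemma 4 in place of Lemma 2. If $\tau>v$, the lemma applies to $h$. If $\tau=v$, it applies to $\mathbb 1_{\{f\le v\}}$, of which $h$ is the $\beta$-multiple. Conditionally on the past,
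$$\mathbb E W\le-c\sigma r+\nu\sigma^2+10\alpha\sigma R\,\varphi(b)\le\sigma r\Big(-\frac1{\sqrt\pi}+\frac14+\frac1{16}\Big)\le-\frac{\sigma r}4=:-\gamma .$$
The appendix shows that (4) applies with $K=O(\sigma R)$, so that $\theta R^2=\Omega(r/\sigma)$.

Hence $\exp(\theta(V_t+\gamma t/2))$ is a supermartingale when stopped at the first time $S$ with $S=T$ or $|x_S|>2R$. Its initial value is at most $e^{\theta R^2}$. Let $N:=\lceil8R^2/\gamma\rceil$. If $T>N$, its value at time $\min\{S,N\}$ is at least $e^{4\theta R^2}$. By Markov's inequality, this has probability at most $e^{-3\theta R^2}$. $\square$

Recombination thus multiplies the admissible width of local optima by $\mu$, while the bound on the number of evaluations stays the same.

**Corollary 6.** *Let $g$ be $L$-Lipschitz and star-convex, let $|x_0|\le R$ and $0<\varepsilon\le LR$. Take $\mu,\lambda,b$ as in Theorem 5, with $r:=\varepsilon/(2L)$ and $\sigma:=\mu r/(20n)$. Let $f$ be any Borel function with*
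$$|f-g|\le\Delta:=\frac{\mu\,\varepsilon^2}{960\,bLRn}.$$
*Run the ES on $f$. With probability $1-e^{-\Omega(n/\mu)}$, the best of the first $O(nL^2R^2/\varepsilon^2)$ offspring satisfies $g\le\varepsilon$.*

*Proof.* Put $v:=\varepsilon/2+\Delta$ and $\delta:=4\Delta/\varepsilon=\sigma/(6bR)$. For $t\ge v$, the set $A:=\{g<t-\Delta\}$ is an $r$-star by (3), and it lies in $\{f<t\}$. Since $(t+\Delta)/(t-\Delta)\le1+\delta<e^\delta$, star-convexity gives $\{f\le t\}\subseteq\{g\le t+\Delta\}\subseteq e^\delta A$. So Theorem 5 applies. Finally, $f\le v$ implies $g\le\varepsilon/2+2\Delta\le\varepsilon$. $\square$

For constant $L$ and $R$, $\varepsilon\le1/2$, and $\lambda=2\mu=\Theta(\sqrt n)$, the tolerated perturbation is
$$\Delta=\Theta\Big(\varepsilon^2\big/\sqrt{n\log(1/\varepsilon)}\Big).$$
Risteski and Li (2016) showed that, for constrained problems, $\max\{\varepsilon^2/\sqrt n,\ \varepsilon/n\}$ is the limit for all efficient algorithms up to logarithms. The appendix gives a short proof of the unconstrained version of their lower bound that we need.

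**Proposition 7.** *Let $0<\varepsilon\le1/2$ and $0<\Delta<16\varepsilon^3$. For every randomized algorithm making $N$ evaluations, there are a 2-Lipschitz convex $g$, with a minimizer at distance 1 from the starting point, and an $f$ with $|f-g|\le\Delta$ such that the following holds. Run on $f$, the algorithm returns an $\varepsilon$-optimal point of $g$ with probability at most $2(N+1)\exp(-n\Delta^2/(512\varepsilon^4))$.*

For $\varepsilon=\omega(\sqrt{\log n/n})$, an algorithm with polynomially many evaluations can therefore tolerate only $\Delta=O(\varepsilon^2\sqrt{\log n/n})$. The comma ES is within a factor $O(\log n)$ of this.

Theorem 5 does not cover wide cliffs. Their crossing, as studied by Jägersküpper and Storch (2006), is a different effect that extends over several steps.

## 4 Extension to adaptation, and comparison with plus selection

So far $\sigma$ was tuned to the target. Call $f$ *$\kappa$-round* if, for each value $t=f(y)$ with $y\ne0$, there is an $r$ such that $t$ is $r$-starred and $\{f<t\}\subseteq B(\kappa r)$. A norm is $\kappa$-round when its distortion, the ratio of its extreme values on the Euclidean unit sphere, is at most $\kappa$.

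We use a blockwise form of the path-length control of Hansen and Ostermeier (2001). The step size is kept fixed for a *phase* of $N$ steps. It is then doubled if the first and last search points of the phase are more than $\sigma\sqrt{nN}$ apart, and halved otherwise. The threshold is the root-mean-square displacement under random selection.

**Theorem 8.** *Let the $(1,\lambda)$ ES with constant $\lambda\ge2$ and this rule minimize a $\kappa$-round function, where $2304\,n\kappa^2\le N=\mathrm{poly}(n)$. Let $x_0\neq0$, let $\sigma_0$ be the initial step size, and put $\ell:=\big\lceil\,\big|\log_2\big(4|x_0|/(\sigma_0\sqrt{nN})\big)\big|\,\big\rceil$. If $k\in\mathbb N$ and $k+\ell=\mathrm{poly}(n)$, then with probability $1-e^{-\Omega(n)}$ the distance from the origin after $k+\ell+3$ phases is at most $2^{-k}|x_0|$.*

*Proof.* Let $n$ be large and $d:=|x|>0$. Inequality (2) holds with the radius $r$ that belongs to the level $\tau$. Since $\{f<\tau\}\subseteq B(\kappa r)$, projection onto $x/d$ shows $u\le\Phi((\kappa r-d)/\sigma)$. Together with $|z\varphi(z)|\le1/4$ and $\kappa\ge1$, this gives $rI(u)\ge dI(u)/\kappa-\sigma/4$. Proposition 1 and $\nu+\lambda/2\le2n$ now yield
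$$\mathbb E|x'|^2\le d^2-2c\sigma d/\kappa+2n\sigma^2,\qquad\text{hence}\qquad\mathbb E|x'|\le d-c\sigma/\kappa+n\sigma^2/d .$$

Put $D:=4\sigma n\kappa$. For $d\ge D$, the increment $W:=|x'|-d$ has mean at most $-\gamma$, where $\gamma:=\sigma/(4\kappa)$. Also $|W|\le\sigma\sum_j(|\langle Z_j,x/d\rangle|+|Z_j|^2/n)$. So (4) applies with some $K=\Theta(\sigma)$, $K\ge\sigma$, which gives $\theta D=\Theta(n)$ and $\theta\sigma\le1$. For $0\le d<D$ we have $\mathbb E\,e^{\theta|x'|}\le e^{\theta D}\lambda\,\mathbb E\,e^{|Z|}\le e^{2\theta D}$. Thus a phase that starts at distance $d$ ends at a distance $d'$ with
$$\mathbb E\,e^{\theta d'}\le e^{\theta(d-N\gamma/2)}+Ne^{2\theta D}.$$
Let $\rho:=\sigma\sqrt{nN}/4$. The assumption on $N$ gives $\rho\ge3D$ and $N\gamma/2\ge7\rho$. By Markov's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ all phases under consideration satisfy
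$$d'\le\max\{\rho,\ d-6\rho\}.$$

The rest is deterministic, and the threshold of the rule is $4\rho$. While phases start at $d>7\rho$, the distance falls by at least $6\rho$ and $\rho$ doubles. After $J\le\ell$ such phases, a phase starts at $d\le7\rho$. Its value $\rho_*$ of $\rho$ is at most $2|x_0|/7$ if $J>0$, and at most $2^\ell|x_0|$ if $J=0$.

That phase ends within distance $\rho_*$. So the next phase has $\rho\le2\rho_*$ and starts at $d\le2\rho$. Any phase starting at $d\le2\rho$ ends within $\rho$ and has displacement at most $3\rho$. Then $\rho$ is halved, and $d\le2\rho$ holds again. After $J+2+i$ phases the distance is therefore at most $2^{1-i}\rho_*$, which proves the claim in both cases. $\square$

With $N=\Theta(n\kappa^2)$, each halving of the distance costs $O(n\kappa^2)$ evaluations.

Now consider $\mathrm{MAX}(y):=\max_i|y_i|$, which is convex and $\sqrt n$-round. From any point of $[-1,1]^n$, the (1,2) ES reaches $\mathrm{MAX}\le1/4$ within $(16\pi+o(1))\,n^2$ expected steps by Theorem 3. We compare this with the $(1+\lambda)$ ES, in which the best offspring replaces the parent only if it is at least as good. Put
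$$m:=\tfrac1{200}\sqrt{n/\ln n},\qquad H:=\tfrac1{10}\sqrt n .$$
The following estimate is proved in the appendix.

**Lemma 9.** *Let $n$ be large, let $x$ and $\sigma>0$ be arbitrary, and put $G(t):=\mathbb P\{\mathrm{MAX}(Y)\le t\}$. If $G(t)\ge e^{-m-1}$, then $t>\sigma$ and $(\ln G)'(t)\le H/\sigma$.*

**Theorem 10.** *Let a $(1+\lambda)$ ES with isotropic Gaussian mutations minimize $\mathrm{MAX}$. In each step, $\sigma>0$ may be any function of the history and of independent random choices. Assume $\mathrm{MAX}(x_0)\le1$ and $|x_0|^2\ge n/4$. For large $n$, the probability of sampling a point with $\mathrm{MAX}\le1/4$ within $t$ steps is at most $e^{-n/128}+\lambda t\,e^{-m}$.*

A uniformly random point of $[-1,1]^n$ meets the assumption with probability $1-e^{-\Omega(n)}$.

*Proof.* Write $f=\mathrm{MAX}$ and
$$\Psi(y):=\exp\big(nf(y)/64-|y|^2/8\big).$$
Let $f(x)\le1$, and let $\tau\le f(x)$ satisfy $G(\tau)\ge e^{-m}$. We claim that
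$$\mathbb E[\Psi(Y)\mid f(Y)\le\tau]\le\Psi(x).\tag{5}$$
By the Cauchy–Schwarz inequality it suffices to show $E_1E_2\le1$, where
$$E_1:=\mathbb E\big[e^{(|x|^2-|Y|^2)/4}\,\big|\,f(Y)\le\tau\big],\qquad E_2:=\mathbb E\big[e^{-n(\tau-f(Y))/32}\,\big|\,f(Y)\le\tau\big].$$

Lemma 9 gives $\sigma<\tau\le1$, so $k:=1+\sigma^2/2\le3/2$. Completing the square in the Gaussian density yields
$$E_1\,G(\tau)=k^{-n/2}\,e^{|x|^2(1-1/k)/4}\cdot\mathbb P\{f(x/\sqrt k+\sigma Z)\le\tau\sqrt k\}.$$
Since $|x|^2\le n$ and $\ln k\ge1-1/k$, the factor before the probability is at most $e^{-n\sigma^2/12}$. By the triangle inequality and Lemma 9, the probability is at most
$$G\big(\tau\sqrt k+1-1/\sqrt k\big)\le G(\tau+\sigma^2/2)\le G(\tau)\,e^{H\sigma/2}.$$
Hence $E_1\le\exp(H\sigma/2-n\sigma^2/12)$. As $E_2\le1$, this proves (5) for $\sigma\ge6H/n$.

For $\sigma<6H/n$, put $z:=n\sigma/(32H)<1$. By Lemma 9, $G(\tau-\sigma/H)\ge G(\tau)/e$. Therefore
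$$E_2\le1-(1-e^{-z})/e\le e^{-z/(2e)}\le e^{-H\sigma/2},$$
where the last step uses $n=100H^2\ge32eH^2$. This completes the proof of (5).

Almost surely, offspring $j$ becomes the parent exactly if $f(Y_j)\le\tau_j:=\min\{f(x),\min_{i\ne j}f(Y_i)\}$. The threshold $\tau_j$ is independent of $Y_j$. Call the offspring *lucky* if it becomes the parent although $G(\tau_j)<e^{-m}$. This has probability at most $e^{-m}$.

By (5), the process that equals $\Psi(x_t)$ before the first lucky offspring, and zero from then on, is a nonnegative supermartingale. Its initial value is at most $e^{-n/64}$. A point $y$ with $f(y)\le1/4$ has $|y|^2\le n/16$, and so $\Psi(y)\ge e^{-n/128}$. By the maximal inequality, the process ever reaches this value with probability at most $e^{-n/128}$. A union bound over the $\lambda t$ offspring accounts for lucky ones. $\square$

Comma selection can thus be superpolynomially faster than plus selection on a convex function, from a typical starting point, and however well the plus strategy adapts its step size.

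## Appendix

**Proof of Proposition 1.** Break ties with independent uniform labels $U_j\in[0,1]$, ordering the pairs $(f(Y_j),U_j)$ lexicographically. Let $Y:=Y_1$, and let $(\tau,\beta)$ be the $\mu$-th smallest of the other $\lambda-1$ pairs. Given these pairs and $Y$, the first offspring is selected with probability $h(Y)$. Write $x'=x+\sigma\bar Z$. By exchangeability, $\mathbb E\bar Z=\alpha\,\mathbb E[h(Y)Z]$.

The nondecreasing map $(t,w)\mapsto\mathbb P\{f(Y)<t\}+w\,\mathbb P\{f(Y)=t\}$ turns each pair into a uniform variable on $[0,1]$. So $u$ is the $\mu$-th smallest of $\lambda-1$ independent uniform variables, whatever $f$ is. For $n=1$ and $f(y)=-y$ we have $\mathbb E[h(Y)Z\mid h]=I(u)$ and $\mathbb E\bar Z=c$. Hence $\alpha\,\mathbb E[I(u)]=c$ in general.

Let $M$ be the $n\times\lambda$ matrix with columns $Z_j$. Then $|\bar Z|^2\le\|M\|^2/\mu$ for the operator norm. This norm is a 1-Lipschitz function of the entries, and $\mathbb E\|M\|\le\sqrt n+\sqrt\lambda$ (Davidson and Szarek, 2001). By the Gaussian Poincaré inequality its variance is at most 1. Thus $\mathbb E|\bar Z|^2\le\nu-\alpha\sqrt{2n}$. Expanding $|x+\sigma\bar Z|^2$ gives the claim. $\square$

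**Extension from the unit ball to $\mathbb R^n$.** We use the standard perspective construction. Let $g$ be convex and 2-Lipschitz on the unit ball. Put $s(y):=\max\{1,|y|\}$ and
$$\hat g(y):=s(y)\big(g(y/s(y))-g(0)+4\big).$$
Writing $g$ as the supremum of its tangents at interior points shows that $\hat g$ is a supremum of functions $a\,s(y)+\langle p,y\rangle$ with $0\le a\le4$ and $|p|\le2$. So $\hat g$ is convex and 6-Lipschitz. One evaluation of $\hat g$ costs one of $g$ once $g(0)$ is known. Since $\hat g(y/s(y))\le\hat g(y)$, an $\varepsilon$-optimal point of $\hat g$ yields one of $g$.

**Additional calculations for the proof of Theorem 5.**

1) *Proof of (4).* Jensen's inequality gives $\gamma\le\mathbb E|W|\le K$, so $\theta\le1/(2K)$. We have $e^y\le1+y+y^2e^{|y|}/2$ and $y^2\le3e^{|y|/2}$ for real $y$. Hence $\mathbb E\,e^{\theta W}\le1-\theta\gamma+3\theta^2K^2=1-\theta\gamma/2$.

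2) *The scale $K$.* Let $\zeta_j$ be the component of $Z_j$ along $x$. For $|x|\le2R$ and $\sigma\le\mu r/(20n)$,
$$|W|\le2\sigma|\langle\bar Z,x\rangle|+\sigma^2|\bar Z|^2+\alpha\sigma r\le\sigma R\Big(\frac{4\alpha}\lambda\sum_j|\zeta_j|+\frac{\|M\|^2}{20n}+\alpha\Big).$$
The least $K$ with $\mathbb E\,e^{|X|/K}\le2$ defines a norm on random variables $X$. It is $O(1)$ for each $\zeta_j$. It is also $O(1)$ for $\|M\|^2/n$, because Gaussian concentration gives $\mathbb P\{\|M\|>2\sqrt n+t\}\le e^{-t^2/2}$. The triangle inequality yields $K=O(\sigma R)$.

**Proof of Proposition 7.** Here the origin is the starting point. Put $a:=2\varepsilon$ and $\eta:=\Delta/(4a^2)<\varepsilon$. For a unit vector $w$ define
$$k_w(y):=\max\{\langle\xi,y\rangle:\ |\xi|\le1,\ |\langle\xi,w\rangle|\le\eta\},$$
$$g_w(y):=\max\{2k_w(y)-2a,\ \ k_w(y)-a\langle y,w\rangle,\ \ \eta-a\}.$$
The function $g_w$ is convex and 2-Lipschitz. As $k_w(w)=\eta$, its minimum is $g_w(w)=\eta-a<-\varepsilon$.

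Outside the double cone $C_w:=\{y:|\langle y,w\rangle|>\eta|y|\}$ we have $k_w(y)=|y|$ and $g_w(y)\ge0$. So all $\varepsilon$-optimal points lie in $C_w$. Let $g_0(y):=\max\{2|y|-2a,\ |y|\}$. Outside $C_w$, the functions $g_w$ and $g_0$ differ by at most $a\eta|y|$, and they coincide for $|y|\ge4a$. So they differ there by at most $\Delta$. Let $f_w$ equal $g_w$ on $C_w$ and $g_0$ elsewhere.

The algorithm behaves on $f_w$ as on $g_0$ until it first queries or returns a point of $C_w$. Its $N+1$ points on $g_0$ do not depend on $w$. For uniformly random $w$, a fixed point lies in $C_w$ with probability at most $2e^{-n\eta^2/2}$ (Ball, 1997, Lemma 2.2). A union bound, averaged over $w$, shows that some $w$ has the claimed property. $\square$

**Proof of Lemma 9.** If $t\le\sigma$, then $G(t)\le(2/\sqrt{2\pi})^n<e^{-m-1}$. So $t>\sigma$. Put $a_i:=(t-|x_i|)/\sigma$ and $b_i:=(t+|x_i|)/\sigma$. Then $G(t)=\prod_iP_i$ with $P_i=\Phi(a_i)-\Phi(-b_i)$, and we have $b_i\ge\max\{1,|a_i|,2-a_i\}$.

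For $a_i\ge0$ we get $\Phi(-b_i)\le\Phi(-1)\le\Phi(a_i)/2$. For $a_i<0$ we get $\Phi(-b_i)\le\Phi(a_i-2)\le e^{-2}\Phi(a_i)$. Hence $\Phi(a_i)/2\le P_i\le\Phi(a_i)$, and
$$\sigma(\ln G)'(t)=\sum_i\frac{\varphi(a_i)+\varphi(b_i)}{P_i}\le4\sum_i\frac{\varphi(a_i)}{\Phi(a_i)}.$$
The standard estimates $\varphi(y)/(1+y)\le\Phi(-y)\le e^{-y^2/2}/2$ for $y\ge0$ give three cases:

- For $a<0$: $\ \varphi(a)/\Phi(a)\le1+|a|\le a^2+2\ln2\le2\ln(1/\Phi(a))$.
- For $0\le a\le\sqrt{2\ln n}$: $\ \varphi(a)/\Phi(a)\le2(1+a)\Phi(-a)\le2(1+\sqrt{2\ln n})\ln(1/\Phi(a))$.
- For $a>\sqrt{2\ln n}$: $\ \varphi(a)/\Phi(a)\le1/n$.

Since $\sum_i\ln(1/\Phi(a_i))\le\ln(1/G(t))\le m+1$, we conclude that
$$\sigma(\ln G)'(t)\le4+8\big(1+\sqrt{2\ln n}\big)(m+1)=\Big(\frac{\sqrt2}{25}+o(1)\Big)\sqrt n\le H$$
for large $n$. $\square$
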